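# Recovering the Fisher subspace of Gaussian processes with a common covariance without labels: a cumulant operator and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This work starts from a paper by Peña, Prieto and Rendón [22], who proposed a kurtosis operator to find, without labels, the Fisher discriminant function of two Gaussian processes. We ask how much of the separation between groups can be recovered from $n$ curves. We allow any fixed number $k$ of groups, with weights bounded below and an unknown common covariance. From the separation gained in successive blocks of a basis, which we call the profile, a fixed-point equation defines a $(k-1)\times(k-1)$ matrix $Q(t)$.

An iterated cumulant operator finds, in polynomial time, a projection of dimension at most $k-1$ that retains the separation $Q(n/\mathrm{polylog}\,n)-o(1)$. No condition on smoothness or on the position of the means is needed. Conversely, suppose that the Mahalanobis distances between groups are bounded. In the worst case over mixtures with a given profile, no polynomial of degree $L$ predicts whether two curves share a group better, up to $1/L$, than an oracle whose projection retains at most $Q(nL^C)+I/L$.

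## 1 Introduction

Projections with extreme kurtosis are a standard tool for finding groups in multivariate data. Peña and Prieto (2001) [21] obtained them by optimization, and Peña et al. (2010) [23] and Tyler et al. (2009) [25] obtained related directions as eigenvectors. Under suitable conditions these directions span Fisher's discriminant subspace, although no labels are used.

Peña, Prieto and Rendón (2014) [22] took this idea to functional data and studied it, at the population level, for two Gaussian processes. They observed that the Fisher function may have infinite norm, and that their simulation results deteriorated as the basis grew. These two facts pull in opposite directions. The groups may separate only at a high resolution, where higher moments are hard to estimate.

The gain from high resolution is well understood. Delaigle and Hall (2012) [7] showed that functional classification can be asymptotically perfect, and Berrendero et al. (2018) [4] related this to singularity of Gaussian measures. Delaigle et al. (2019) [8] obtained asymptotically perfect clustering by projections in some cases. Vidal et al. (2025) [27] connected the phenomenon with the kurtosis operator.

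The cost has been studied in dimension $D$, when no coordinates are privileged. For two equal groups with unknown covariance, Davis et al. (2021) [6] gave an efficient method using about $D^2$ observations, and conjectured that this is optimal. Related results are due to Hopkins et al. [13], Mao and Wein [19], Dudeja and Hsu [10] and Auddy and Yuan [2]. With $k$ groups, Diakonikolas et al. (2017) [9] showed that the first $2k-1$ moments can be uninformative. In supervised problems one learned direction can make another easier to learn [1, 3]. Damian et al. (2025) [5] and Latourelle-Vigeant and Misiakiewicz (2026) [16] exploited this by iterated tensor unfolding.

For functional data, each contrast between groups has its own strength at each resolution, and contrasts can help each other across resolutions. We show that one matrix $Q(t)$, defined by equation (4), accounts for these interactions. The number of groups is fixed, the weights are bounded below, and the covariance is common to all groups.

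- Theorem 1 shows that a polynomial-time procedure attains $Q(t)$, up to a vanishing error, from $t\,\mathrm{polylog}\,t$ curves. Mutually singular groups are allowed.
- Theorem 2 gives the converse for polynomials of low degree. It holds for every profile with bounded Mahalanobis distances, in the worst case over mixtures with that profile.

To our knowledge, no such characterization was available, even for multivariate mixtures whose contrasts have strengths of different orders. The quadratic sample size of [6] is one special case. In another, adding a third group whose own separation tends to zero lowers the exponent from 2 to any value in $(1,2)$.

Several ideas are borrowed. Equation (4) has the form of the state evolution for low-rank tensor estimation [18, 20], with an added term for the gain from unfolding and partial traces [13, 20]. Propagation from block to block resembles spatial coupling [15]. The lower bound starts from the inequality of Schramm and Wein [24], which Even et al. [11] have also combined with conditioning.

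Section 2 describes the operator and its implementation. Section 3 proves the two theorems, Section 4 solves the fixed-point equation in some examples, and Section 5 concludes.

## 2 Description of the cumulant operator

### 2.1 The separation carried by a projection

There are $k\ge2$ groups with weights $\alpha_a\ge\alpha_*>0$. Put $q=k-1$, and code group $a$ by $y_a\in\mathbb R^q$ so that the random label $Y$ has mean zero and covariance $I$. Every centered function of the label is linear in $Y$. A mixture of Gaussian processes with common covariance, in a separable Hilbert space, can therefore be written as
$$X=\mu+\delta Y+G,$$
where $\delta$ is linear and $G$ is centered Gaussian and independent of $Y$. The weights, $\mu$, $\delta$ and the covariance of $G$ are unknown.

Fix an orthonormal basis $(\phi_i)$. We observe the coefficients $\langle\phi_i,X\rangle$ of $n$ independent curves, and assume that any finite set of coefficients has a nonsingular covariance matrix. Centering them and applying Gram–Schmidt gives uncorrelated variables of unit variance,
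$$z=VY+G',\qquad \operatorname{Cov}(G')=I-VV^T .$$
Split the coordinates into consecutive blocks of sizes $q2^j$, $j\ge0$, and let $V_j$ contain the rows of $V$ in block $j$. The **profile** of the mixture is the sequence
$$E_j=V_j^TV_j,\qquad \textstyle\sum_jE_j\preceq I .$$

For a finite-dimensional space $\mathcal U$ of functions, let $\mathcal I(\mathcal U)$ be the covariance of the best linear predictor of $Y$ from $\{\langle\varphi,X\rangle:\varphi\in\mathcal U\}$. We call it the **separation retained** by $\mathcal U$. If $\mathcal I(\mathcal U)=A$, then for inference on $Y$ the projected curve is equivalent to
$$\zeta=A^{1/2}Y+(I-A)^{1/2}g,\qquad g\sim N(0,I_q).\tag{1}$$
For two groups, $\mathcal I=\Delta/(1+\Delta)$, where $\Delta$ is the largest ratio of between-group to within-group variance in $\mathcal U$. This ratio is the criterion used in [22]. The whole curve carries $\sum_jE_j$.

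We write $|w|_A^2=w^TAw$. Constants $c,C>0$ depend only on $k$ and $\alpha_*$, unless stated otherwise.

### 2.2 A cumulant operator for functional data

The operator of [22] weights each centered curve by $\langle X,RX\rangle$, where $R$ approximates the inverse covariance. We keep the weight $R$ but learn it from the data. To prevent cancellations, we also use squares of cumulants, of all orders from 3 to $2k$.

Let $\hat z=\text{constant}+WY+\text{Gaussian noise}$ be a vector of $d$ linear functionals of $X$. Write its $p$th cumulant tensor as a $d\times d^{p-1}$ matrix $C_p$, and that of $Y$ as a $q\times q^{p-1}$ matrix $\kappa_p$. For positive semidefinite $R$ and $A$, define
$$K(R)=\sum_{p=3}^{2k}C_pR^{\otimes(p-1)}C_p^T,\qquad \Omega(A)=\sum_{p=3}^{2k}\kappa_pA^{\otimes(p-1)}\kappa_p^T .$$
Gaussian noise does not affect these cumulants, so
$$K(R)=W\,\Omega(W^TRW)\,W^T .$$
The map $\Omega$ is monotone in the semidefinite order, and $\Omega(sA)\preceq s^{2k}\Omega(A)$ for $s\ge1$. For two groups, only skewness and kurtosis enter.

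To estimate $K(R)$ we use Good's formula [12]. Given $p$ independent copies of $\hat z$, put $U=\sum_{l=1}^pe^{2\pi\mathrm il/p}\hat z_l$. The cumulants of $U$ of order below $p$ vanish, so $\mathbb E\,U^{\otimes p}=pC_p$. Split a batch of curves into two halves. Averaging $p^{-1}\operatorname{Re}U^{\otimes p}$ over disjoint $p$-tuples in each half gives independent estimates $\hat C_p$ and $\hat C_p'$. Let $\hat K(R)$ be the symmetric part of $\sum_p\hat C_pR^{\otimes(p-1)}\hat C_p'^T$.

### 2.3 Implementation of the operator

The procedure takes $k$ and a number $t\in[1,n]$. It uses the blocks with $2^j\le t$, which contain $d\le2qt$ coefficients. Put
$$f(x)=\frac{x}{1+x},\qquad u_j=16^kt2^{-j},\qquad r_*=\lceil q\log_2(2n)\rceil+1,$$
and split the sample into $r_*+2$ equal batches.

1. **Transforming the data.** Estimate the covariance of the $d$ coefficients from the differences $(X-X')/\sqrt2$ of disjoint pairs in the first batch. Multiply all other coefficient vectors by the inverse of its lower Cholesky factor, obtaining $\hat z$. If the estimate is singular, return the zero space.

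2. **Initial weights.** Let $R_0$ be block diagonal with blocks $2^{-j/2}I$, and let $\Theta_0=0$.

3. **Updating the weights.** For $r=0,\dots,r_*-1$, compute $\hat K(R_0+\Theta_r)$ from a new batch, and let $\hat K_j$ be its diagonal blocks. Let $\Theta_{r+1}$ be block diagonal with blocks $f\big((u_j\hat K_j)_+\big)$, where $+$ denotes the positive part of a symmetric matrix.

4. **Projection.** Put $\Theta=\Theta_{r_*}$. From the last batch, compute $q$ leading orthonormal eigenvectors $h$ of $\Theta^{1/2}\hat K(\Theta)\Theta^{1/2}$. Return the space $\hat{\mathcal U}$ spanned by the functionals $h^T\Theta^{1/2}\hat z$.

For fixed $k$, the number of operations is polynomial in $n$.

## 3 Theoretical properties of the cumulant operator

### 3.1 A fixed-point equation for the separation

For positive semidefinite $E$ and $\Omega$, let
$$F(E,\Omega)=E^{1/2}f(E^{1/2}\Omega E^{1/2})E^{1/2}=E\Omega^{1/2}(I+\Omega^{1/2}E\Omega^{1/2})^{-1}\Omega^{1/2}E.\tag{2}$$
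This matrix lies between $0$ and $E$ and is monotone in $\Omega$. It equals $V^Tf(V\Omega V^T)V$ whenever $V^TV=E$, and it satisfies
$$w^TF(E,\Omega)w=\max_h\big\{2w^TE\Omega^{1/2}h-|\Omega^{1/2}h|_E^2-|h|^2\big\}.\tag{3}$$

Given $t\ge1$, put
$$B=\sum_{2^j\le t}2^{-j/2}E_j,\qquad \Phi_u(A)=\sum_{2^j\le t}F\big(E_j,\,u2^{-j}\Omega(A)\big).$$
Define $Q(t)$ as the smallest positive semidefinite solution of
$$Q=\Phi_t(B+Q).\tag{4}$$
It exists because the iterates starting at $0$ increase and are bounded by $\sum E_j$. By monotonicity, $Q(t)$ increases with $t$, and $Q(t)\preceq Q$ for every $Q\succeq0$ with $\Phi_t(B+Q)\preceq Q$.

Informally, $B$ is available before any direction has been learned. Once a separation $A$ is available, $\Omega(A)$ measures the value of an unlabeled curve relative to a labeled one.

**Lemma 1.** *If $|e|\le2$, then $\sum_{p=3}^{2k}\kappa_p(e,\dots,e)^2\ge c|e|^{4k}$.*

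**Proof.** By homogeneity it suffices to take $|e|=1$. The polynomial $P(x)=\prod_a(x-e^Ty_a)$ has bounded coefficients, and $\mathbb EP(e^TY)^2=0$. Since $P$ is monic of degree $k$, a standard normal $g$ satisfies $\mathbb EP(g)^2\ge k!$. Hence some moment of $e^TY$ of order at most $2k$ differs from that of $g$ by at least $c$. Moments are polynomials in the cumulants, and the first two cumulants agree. ∎

The next result shows that, after a constant increase of the parameter, a logarithmic number of iterations reaches $Q(t)$.

**Lemma 2.** *Let $A_0=B$ and $A_{r+1}=B+\Phi_{4^kt}(A_r)$. Then $\Phi_{4^kt}(A_r)\succeq Q(t)$ for all $r\ge q\log_2(1+\sqrt t)$.*

**Proof.** The sequence increases, and $B\preceq A_r\preceq(1+\sqrt t)B$. Whenever $A_{r+1}\preceq2A_r$ fails, the determinant on the range of $B$ more than doubles. So $A_{r+1}\preceq2A_r$ for some $r\le q\log_2(1+\sqrt t)$. For this $r$, the matrix $Q=\Phi_{4^kt}(A_r)$ satisfies $\Phi_t(B+Q)\preceq\Phi_t(2A_r)\preceq Q$. Thus $Q(t)\preceq Q$, and later iterates are larger. ∎

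We also need an explicit form of the fixed point. Put $A=B+Q(t)$, and apply $E_j^{1/2}$ to an orthonormal eigenbasis of $E_j^{1/2}\Omega(A)E_j^{1/2}$. This gives a list $\mathcal E_j$ of $q$ vectors such that
$$E_j=\sum_{e\in\mathcal E_j}ee^T,\qquad Q(t)=\sum_{2^j\le t}\sum_{e\in\mathcal E_j}f(\lambda_e)ee^T,\qquad \lambda_e=t2^{-j}e^T\Omega(A)e.\tag{5}$$

**Lemma 3.** *If $2^j\le t$ and $e\in\mathcal E_j$, then $|e|^2/(1+\lambda_e)\le C2^{j/2}t^{-1/(2k)}$.*

**Proof.** Assume $e\ne0$. We have $A\succeq s\,ee^T$ with $s=2^{-j/2}+f(\lambda_e)\le2$. Lemma 1 gives $\lambda_e\ge ct2^{-j}s^{2k-1}|e|^{4k}>0$. Since $s^{2k-1}\ge f(\lambda_e)2^{-j(k-1)}$, it follows that $1+\lambda_e\ge ct2^{-jk}|e|^{4k}$. Now use $1+\lambda_e\ge(1+\lambda_e)^{1/(2k)}$. ∎

### 3.2 Discriminating properties of the eigenfunctions

Put $\theta=\sqrt{t/n}$, and write $O^*(x)$ for a quantity of norm at most $x\log^Cn$. We assume throughout this subsection that $\theta\log^Cn\le1$ for a sufficiently large $C$, since otherwise Theorem 1 is trivial. In particular, $n$ is large and the terms $O^*(\theta)$ are small. Sums over $j$ are restricted to $2^j\le t$.

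Given the first batch, $\hat z$ has the form considered in Section 2.2. Let $W_j$ be the blocks of rows of its matrix $W$, and put $\hat E_j=W_j^TW_j$ and $\hat B=W^TR_0W$. We first show that estimating the covariance does not disturb the recursion.

**Lemma 4.** *With probability at least $1-n^{-2}$:*

*(a) $\operatorname{Cov}(\hat z)=I+O^*(\theta)$, and hence $\|W\|\le2$;*

*(b) $|w|_{\hat B}=(1+O^*(\theta))|w|_B$ for all $w$;*

*(c) for every $\Omega=\Omega(A)$ with $0\preceq A\preceq8I$,*
$$\sum_jF(\hat E_j,u_j\Omega)\succeq(1-O^*(\theta))\sum_jF(E_j,u_j\Omega)-O^*(\theta)B.$$

**Proof.** The Cholesky transformation is equivariant under lower triangular maps, so we work in the coordinates $z$. Let $\hat S_j$ be the estimated covariance of blocks $0,\dots,j$, computed from $s\asymp n/\log n$ differences, and put $\bar E_j=\sum_{i\le j}E_i$. Then
$$\sum_{i\le j}\hat E_i=V_{\le j}^T\hat S_j^{-1}V_{\le j},\qquad 2^{-j/2}\bar E_j\preceq B .$$
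The differences are isotropic and sub-Gaussian. Hence $\hat S_j=I+O^*(\sqrt{2^j/n})$ with the required probability [26, Theorem 4.6.1]. This proves (a).

Partition $\hat S_j$ into the earlier blocks (index 1) and block $j$ (index 2). Block inversion gives
$$|x|_{\hat E_j}=\big|\hat S_{22\cdot1}^{-1/2}(V_jx-\hat S_{21}\hat S_{11}^{-1}V_{<j}x)\big|,$$
where $\hat S_{22\cdot1}$ is the Schur complement. Therefore
$$\big||x|_{\hat E_j}-|x|_{E_j}\big|\le O^*(\sqrt{2^j/n})\,|x|_{\bar E_j}.\tag{6}$$
Minkowski's inequality over the $O(\log n)$ blocks gives (b).

For (c) we need a sharper bilinear estimate. Rotate the $m_j$ coordinates of blocks $0,\dots,j$ so that the first $q$ span a space containing the columns of $V_{\le j}$. The other coordinates are then standard normal and independent of these. The leading $q\times q$ block of $\hat S_j^{-1}$ is $(Z^TPZ/s)^{-1}$. Here $Z$ is the data matrix of the first $q$ coordinates, and $P$ is an independent uniformly random projection of rank $s-m_j+q$.

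We have $Z^TZ/s=I+O^*(n^{-1/2})$. Concentration on the sphere then shows that this leading block equals $\frac{s}{s-m_j+q}I+O^*(n^{-1/2})$. The scalar factor is $1+O^*(2^j/n)$. Subtracting the results for $j$ and $j-1$ gives
$$|w^T(\hat E_j-E_j)x|\le O^*(2^j/n)\sum_{i\le j}|w^TE_ix|+O^*(n^{-1/2})|w|_{\bar E_j}|x|.\tag{7}$$

Fix $w$. Let $g_j=w^TF(E_j,u_j\Omega)w$, let $h_j$ attain the corresponding maximum in (3), and put $x_j=(u_j\Omega)^{1/2}h_j$. Then $|x_j|_{E_j}^2+|h_j|^2=g_j$, so $|x_j|\le C\sqrt{u_jg_j}$. By (6),
$$|x_j|^2_{\hat E_j}\le|x_j|^2_{E_j}+O^*(\theta)g_j .$$
Since $u_i\ge1$, (2) implies $|\Omega^{1/2}E_iw|\le C\sqrt{g_i}$, and so $|w^TE_ix_j|\le C\sqrt{u_jg_ig_j}$. By (7),
$$|w^T(\hat E_j-E_j)x_j|\le O^*(\theta)\sqrt{g_j}\Big(|w|_B+\sum_i\sqrt{g_i}\Big).$$
Use $h_j$ as a trial vector in (3) for $F(\hat E_j,u_j\Omega)$ and sum over $j$. The total loss is $O^*(\theta)(|w|_B^2+\sum_jg_j)$, which proves (c). ∎

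From now on we condition on the event of Lemma 4.

**Lemma 5.** *Fix an orthonormal basis of $\mathbb R^d$ and a matrix $0\preceq R\preceq2I$ with $\|R\|_F\le C\log n$. Put $\Omega=\Omega(W^TRW)$. With probability at least $1-n^{-2}$ over a new batch,*
$$\hat K(R)=W\Omega W^T+W\Omega^{1/2}N^T+N\Omega^{1/2}W^T+N',$$
*where, in that basis, the entries of $N\in\mathbb R^{d\times q}$ are $O^*(n^{-1/2})$ and those of the symmetric matrix $N'$ are $O^*(n^{-1})$.*

**Proof.** Given the labels, Good's vector $U$ is a bounded vector plus a centered complex Gaussian vector $\Gamma$. Since $p\ge3$, we have $\mathbb E\Gamma\Gamma^T=0$, while $\|\mathbb E\Gamma\Gamma^*\|\le C$. In Wick's formula, only pairings of $\Gamma$ with $\bar\Gamma$ remain. Hence, conditionally on the labels, $\mathbb E|\langle\Xi,U^{\otimes p}\rangle|^2\le C\|\Xi\|_F^2$ for every fixed tensor $\Xi$.

For $m\ge2$, the $L^m$ norm of a Gaussian polynomial of degree $p$ is at most $Cm^{p/2}$ times its $L^2$ norm [14, Chapter 5]. The Marcinkiewicz–Zygmund inequality, with $m$ a large multiple of $\log n$, now yields
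$$\langle\Xi,\hat C_p-C_p\rangle=O^*(n^{-1/2})\|\Xi\|_F,\tag{8}$$
outside an event whose probability is at most any prescribed negative power of $n$.

Place the matrices $C_p$ side by side to form $\mathbf C$. Form $Z$ and $Z'$ in the same way from the errors of $\hat C_p$ and $\hat C_p'$. Let $J=\bigoplus_pR^{\otimes(p-1)}$, so that $\|J\|\le C$ and $\|J\|_F=O^*(1)$. Polar decomposition gives $\mathbf CJ^{1/2}=W\Omega^{1/2}O$ with $\|O\|\le1$. The stated identity holds with $N=\frac12(Z+Z')J^{1/2}O^T$ and with $N'$ the symmetric part of $ZJZ'^T$.

The bound for $N$ follows from (8). For a basis vector $b$, applying (8) in an eigenbasis of $J$ gives $|JZ'^Tb|=O^*(n^{-1/2})\|J\|_F$. Applying (8) to $Z$, conditionally on $Z'$, bounds the entries of $N'$. Only polynomially many events are involved. ∎

**Lemma 6.** *Suppose that $R=R_0+\Theta_r$ satisfies the assumptions of Lemma 5. With conditional probability at least $1-n^{-2}$, so does $R_0+\Theta_{r+1}$, with a constant independent of $r$, and*
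$$W^T\Theta_{r+1}W\succeq(1-O^*(\theta))\,\Phi_{16^kt}(W^TRW)-O^*(\theta)B.$$

**Proof.** In each block, choose a basis whose first $q$ vectors span a space containing the columns of $W_j$. By Lemma 5,
$$u_j\hat K_j=HH^T+HN_j^T+N_jH^T+N_j',\qquad H=\sqrt{u_j}\,W_j\Omega^{1/2},$$
where the entries of $N_j$ are $O^*(\theta2^{-j/2})$ and those of $N_j'$ are $O^*(\theta^22^{-j})$.

The matrix $u_j\hat K_j-N_j'$ has rank at most $2q$. By Weyl's inequalities, block $j$ of $\Theta_{r+1}$ has squared Frobenius norm at most $2q+\|N_j'\|_F^2\le2q+1$. Also $0\preceq\Theta_{r+1}\preceq I$, and each block of $R_0$ has squared Frobenius norm $q$. This proves the first assertion.

Let $x=W_jw$, which has at most $q$ nonzero coordinates. For any $y$, write $y=x+(y-x)$. The entrywise bounds give
$$\theta^{-1}|N_j^Ty|^2+|y^TN_j'y|\le O^*(\theta)\big(|y-x|^2+2^{-j}|x|^2\big).$$
Consequently
$$y^T(u_j\hat K_j)_+y\ge(1-\theta)|H^Ty|^2-O^*(\theta)\big(|y-x|^2+2^{-j}|x|^2\big).$$
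For $S\succeq0$ we have $x^Tf(S)x=\min_y\{|x-y|^2+y^TSy\}$. Applying this to $(u_j\hat K_j)_+$ and to $HH^T$ gives
$$W_j^Tf\big((u_j\hat K_j)_+\big)W_j\succeq(1-O^*(\theta))F(\hat E_j,u_j\Omega)-O^*(\theta)2^{-j}\hat E_j .$$
Sum over $j$ and use parts (b) and (c) of Lemma 4. ∎

We can now prove the first main result.

**Theorem 1.** *There is $C=C(k,\alpha_*)$ such that, for every mixture as in Section 2.1, every $n\ge3$ and every $t\in[1,n]$, with probability at least $1-1/n$,*
$$\mathcal I(\hat{\mathcal U})\succeq Q(t)-(t/n)^{1/(4k)}(\log n)^C\,I .$$

**Proof.** We work on the events of the preceding lemmas, whose total failure probability is at most $(r_*+2)n^{-2}\le1/n$.

- Put $\hat A_r=W^T(R_0+\Theta_r)W$, and let $A_r$ be as in Lemma 2. We claim that $\hat A_r\succeq A_r/2$. This holds for $r=0$, because $\hat B\succeq\frac34B$. If it holds for $r$, then $\Phi_{16^kt}(\hat A_r)\succeq\Phi_{4^kt}(A_r)$, and Lemma 6 gives
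$$W^T\Theta_{r+1}W\succeq(1-O^*(\theta))\Phi_{4^kt}(A_r)-O^*(\theta)B .$$
Adding $\hat B$ proves the claim for $r+1$. In the last round, this inequality and Lemma 2 give $W^T\Theta W\succeq Q(t)-O^*(\theta)I$.

- Put $\tilde W=\Theta^{1/2}W$ and $A'=\tilde W^T\tilde W$. By Lemma 5, the matrix in step 4 equals $\tilde W\Omega(A')\tilde W^T+O^*(\theta)$, and the first term has rank at most $q$. Let $P$ project onto the selected eigenvectors. Let $y$ be a unit vector with $Py=0$, and put $e=\tilde W^Ty$. Weyl's inequality gives $e^T\Omega(A')e=O^*(\theta)$. Since $ee^T\preceq A'$, Lemma 1 gives $|e|^{4k}=O^*(\theta)$. Hence
$$\tilde W^TP\tilde W\succeq A'-O^*(\theta^{1/(2k)})I .$$

- The $q$ returned functionals have covariance at most $(1+O^*(\theta))I$, because $\Theta\preceq I$. Therefore $\mathcal I(\hat{\mathcal U})\succeq(1-O^*(\theta))\tilde W^TP\tilde W$, and the result follows. ∎

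### 3.3 Limits of polynomial classification rules

Let $T$ be the indicator that the first two curves belong to the same group. For $0\preceq A\preceq I$, put
$$\operatorname{mmse}(A)=\mathbb E\operatorname{Var}(T\mid\zeta_1,\zeta_2),$$
with $\zeta_1,\zeta_2$ as in (1). This is the error of an oracle that knows the model and sees the two curves through a projection retaining $A$. We require the following condition.

**C1.** For some $\eta>0$, $\sum_jE_j\preceq(1-\eta)I$.

Equivalently, all Fisher ratios are at most $(1-\eta)/\eta$. In this subsection, constants may also depend on $\eta$.

We use two known results.

**Schramm–Wein inequality** [24, Theorem 2.2]. Let $x=x'+\sqrt\eta\,g$ be a finite random vector, where $x'$ has all moments and $g$ is standard normal and independent of $(x',T)$. Define $c_\nu$ by the formal series
$$\frac{\mathbb E[Te^{\langle\tau,x\rangle}]}{\mathbb E[e^{\langle\tau,x\rangle}]}=\sum_\nu \frac{c_\nu\tau^\nu}{\nu!}.$$
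Every polynomial $P$ of degree at most $L$ satisfies
$$\mathbb E(P(x)-T)^2\ge\mathbb ET^2-\sum_{|\nu|\le L}\eta^{-|\nu|}c_\nu^2/\nu!.\tag{9}$$
To obtain this form from [24], rescale and replace $T$ by $\mathbb E[T\mid x']$. The Gaussian factor cancels in the ratio.

**Leonov–Shiryaev formula** [17]. Divide finitely many bounded random variables into groups. The joint cumulant of the products over the groups equals $\sum_\pi\prod_{S\in\pi}\operatorname{cum}(S)$. The sum is over the partitions $\pi$ of the variables whose cells connect all the groups.

The next lemma explains why cumulants of order above $2k$ can be omitted from (4).

**Lemma 7.** *For $w\in\mathbb R^q$ and $s\in\mathbb C^q$, put $G_w(s)=\mathbb E[(w^TY-w^Ts)e^{s^TY}]$. Then*
$$|G_w(s)|\le C(1+|s|)^C\,\max_ae^{\operatorname{Re}s^Ty_a}\,\max_{3\le p\le2k}|\kappa_p(w,s,\dots,s)|.$$

**Proof.** Put $\xi_a=s^Ty_a$, and define the linear functional
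$$\mathcal L(h)=\sum_a\alpha_a\big[(w^Ty_a)h(\xi_a)-(w^Ts)h'(\xi_a)\big].$$
Then $G_w(s)=\mathcal L(\exp)=\mathcal L(P)$, where $P$ is the Hermite interpolant of $\exp$ at $\xi_1,\xi_1,\dots,\xi_k,\xi_k$. Its degree is at most $2k-1$. By the Hermite–Genocchi formula, the divided differences of $\exp$ at these nodes are bounded by $\max_ae^{\operatorname{Re}\xi_a}$. Newton's formula then bounds the coefficients of $P$ by $C(1+|s|)^C\max_ae^{\operatorname{Re}\xi_a}$.

For small $\tau$,
$$\sum_{r\ge0}\mathcal L(\xi^r)\frac{\tau^r}{r!}=G_w(\tau s)=\mathbb Ee^{\tau s^TY}\sum_{p\ge3}\kappa_p(w,s,\dots,s)\frac{\tau^{p-1}}{(p-1)!}.$$
So for $r\le2k-1$, $\mathcal L(\xi^r)$ is a combination of the cumulants in the statement, with coefficients at most $C(1+|s|)^C$. ∎

For a matrix $0\preceq A_*\preceq(1-\eta)I$, put $M=(I-A_*)^{-1}$ and define
$$\pi_a(x)=\frac{\alpha_a\exp\{y_a^TMx-\frac12y_a^T(M-I)y_a\}}{\mathcal Z(x)},\qquad \psi_b(s)=\log\sum_a\pi_a(b)e^{s^TM(y_a-b)}-\tfrac12s^TMs,$$
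where $\mathcal Z(x)$ is the sum of the numerators.

**Lemma 8.** *The functions $\pi_a$ are analytic and bounded by 2 for $|\operatorname{Im}x|\le c$. Suppose that $A_*\preceq\tilde A\preceq4I$, that $b=\tilde A^{1/2}u$ with $u\in\mathbb R^q$, and that $v_2,\dots,v_p$ lie in the range of $\tilde A$. Then, for every $p\ge1$,*
$$|D^p\psi_b(0)[w,v_2,\dots,v_p]|\le(Cp)^p(1+|u|)^C\,|w|_{\Omega(\tilde A)}\prod_{m=2}^p|v_m|_{\tilde A^\dagger},$$
*where $\dagger$ denotes the pseudoinverse.*

**Proof.** For $|\operatorname{Im}x|\le c$, the terms of $\mathcal Z(x)$ have arguments in $[-\pi/3,\pi/3]$. This proves the first assertion, and also shows that $|\mathcal Z(x)|\ge c\max_ae^{\operatorname{Re}y_a^TMx}$.

Differentiation gives $\partial_w\psi_b(s)=h_w(b+s)$, where $h_w(x)=\sum_a\pi_a(x)w^TM(y_a-x)$. A Gaussian integration shows that
$$\mathcal Z(x)h_w(x)=\mathbb E_g\,G_w\big(Mx+\mathrm i(M-I)^{1/2}g\big),\qquad g\sim N(0,I_q).$$
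Let $x=\tilde A^{1/2}u'$, with $u'$ complex and $|u'-u|\le c$. We have $M-I=A_*M$, and $A_*^{1/2}$ equals $\tilde A^{1/2}$ times a contraction. The argument of $G_w$ is therefore $s=\tilde A^{1/2}u''$ with $|u''|\le C(|u'|+|g|)$, and its real part is $M\operatorname{Re}x$.

For $3\le p\le2k$, the definition of $\Omega$ gives $|\kappa_p(w,s,\dots,s)|\le|w|_{\Omega(\tilde A)}|u''|^{p-1}$. Lemma 7 now yields
$$|h_w(x)|\le C(1+|u|)^C|w|_{\Omega(\tilde A)} .$$
Apply Cauchy's estimate in the directions $v_m$, with radii $c/(p|v_m|_{\tilde A^\dagger})$. ∎

We now prove the second main result.

**Theorem 2.** *Let $(E_j)$ be any sequence of positive semidefinite $q\times q$ matrices satisfying C1. There is $C=C(k,\alpha_*,\eta)$ with the following property. For all integers $n,L\ge2$ and $d\ge1$, there are a prior on mixtures with the given weights and profile $(E_j)$, and a matrix $0\preceq A_*\preceq I$ with*
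$$A_*\preceq Q(nL^C)+I/L,$$
*such that every polynomial $P$ of degree at most $L$ in the first $d$ coefficients of the $n$ curves satisfies*
$$\mathbb E(P-T)^2\ge\operatorname{mmse}(A_*)-1/L .$$

**Proof.** Let $H=L^{C_1}$, with $C_1$ large. Then let $t=nL^C$, with $C$ large in terms of $C_1$; in particular, $t\ge n(3H)^{2k}H^3$. We use the representation (5), with $A=B+Q(t)$. Until the last step, only the blocks with $2^j\le t$ are observed.

**Step 1: the prior.** Assign $2^j$ coordinates of block $j$ to each $e\in\mathcal E_j$. For each such coordinate $i$, put $v_i=2^{-j/2}e$ and let row $i$ of $V$ be $\sigma_iv_i^T$, with $\sigma_i=\pm1$. The profile is $(E_j)$ for any choice of signs.

Call $e$ and its coordinates *revealed* if $\lambda_e\ge H$ or $2^j\le H^2$, and *hidden* otherwise. Revealed signs equal 1. Hidden signs are independent and uniform.

Let $A_*$ be the sum of $ee^T$ over the revealed vectors. By (5) and Lemma 3,
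$$A_*\preceq Q(t)+\big(H^{-1}+C'Ht^{-1/(2k)}\big)I\preceq Q(t)+I/L .$$
We also have $A_*\preceq2Q(t)+HB\preceq HA$.

**Step 2: the hidden coordinates are weak.** Let $B'$ be the sum of $2^{-j/2}ee^T$ over the hidden vectors, and put $\tilde A=A_*+A+HB'$. Then $A_*\preceq\tilde A\preceq4I$ and $\tilde A\preceq3HA$. For a hidden coordinate, define
$$\beta_i=v_i^T\tilde A^\dagger v_i,\qquad\gamma_i=n\,v_i^T\Omega(\tilde A)v_i .$$
Our choice of $t$ gives $\gamma_i\le\lambda_e/H^3\le1/H$. Using $\lambda_e\le(1+H)f(\lambda_e)$ and (5), we obtain
$$\sum_i\beta_i^2\le(\operatorname{tr}\tilde A^\dagger B')^2\le\frac{q^2}{H^2},\qquad \sum_i\beta_i\gamma_i\le\frac{1+H}{H^3}\operatorname{tr}\big(\tilde A^\dagger Q(t)\big)\le\frac{2q}{H^2}.$$
The second bound is where the fixed-point equation is needed. It follows that
$$\sum_i\beta_i^{m}\gamma_i^{m'}\le(2q/H)^{m+m'}\qquad\text{for integers } m\ge1,\ m'\ge0,\ m+m'\ge2.\tag{10}$$

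**Step 3: conditioning.** Let $\zeta_l$ and $x_l$ be the revealed and hidden coordinates of curve $l$, and let $V_*$ and $V_h$ be the corresponding parts of $V$. Put $b_l=V_*^T\zeta_l$. We can write $b_l=\tilde A^{1/2}u_l$, where $|u_l|$ is at most the norm of the projection of $\zeta_l$ onto the column space of $V_*$. Thus $|u_l|$ is sub-Gaussian with a bounded constant.

Condition on all the $\zeta_l$. The hidden signs remain independent and uniform, and $Y_l=y_a$ has probability $\pi_a(b_l)$. Given also the labels and signs,
$$x_l\sim N\big(V_hM(Y_l-b_l),\ I-V_hMV_h^T\big).$$
This covariance is a Schur complement of $I-VV^T$, so it is at least $\eta I$. We may therefore apply (9) conditionally.

The generating function in (9) is
$$\frac{\mathbb E_\sigma[\chi e^\Psi]}{\mathbb E_\sigma[e^\Psi]}=\sum_{m\ge0}\frac1{m!}\operatorname{cum}_\sigma(\chi,\underbrace{\Psi,\dots,\Psi}_m),\tag{11}$$
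where
$$\Psi=\sum_{l=1}^n\psi_{b_l}(V_h^T\tau_l),\qquad \chi=\sum_a\pi_a(b_1+V_h^T\tau_1)\,\pi_a(b_2+V_h^T\tau_2).$$
Its constant term is $\mathbb E[T\mid\zeta_1,\zeta_2]$. If its part of degree $r$ is written as $\langle\mathcal A_r,\tau^{\otimes r}\rangle$, then $\sum_{|\nu|=r}c_\nu^2/\nu!\le r!\|\mathcal A_r\|_F^2$, with equality when $\mathcal A_r$ is symmetric. Averaging (9) gives
$$\mathbb E(P-T)^2\ge\operatorname{mmse}(A_*)-\sum_{r=1}^L\eta^{-r}r!\,\mathbb E\|\mathcal A_r\|_F^2.\tag{12}$$

**Step 4: bounding the expansion.** Expand $\chi$ and each $\Psi$ in (11) in Taylor series, using $V_h^T\tau_l=\sum_i\sigma_i\tau_{li}v_i$. Regard $\chi$ as a root vertex and the $m$ copies of $\Psi$ as further vertices. A term of order $p$ gives its vertex $p$ legs, and each leg carries a sign.

By the Leonov–Shiryaev formula, we can take $\mathcal A_r$ to be a sum of at most $2^rr^r$ tensors. There is one for each distribution of $r$ legs among the vertices and each connecting partition of the legs. Every vertex has a leg, so $m\le r$. Every cell has at least two legs, because the signs are centered.

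An entry of such a tensor is specified by a hidden coordinate $i$ for each cell, a curve $l$ for each copy of $\Psi$, and a curve in $\{1,2\}$ for each leg of the root. The entry is the product of the derivatives at the vertices, evaluated on the vectors $v_i$, times a numerical factor. That factor is at most $r!$, since the $p$th cumulant of a uniform sign is at most $p!$ in absolute value.

Consider the bipartite graph of vertices and cells whose edges are the legs. It is connected, so we can choose a spanning tree rooted at $\chi$. At each copy of $\Psi$, apply Lemma 8 with the leg leading to its parent in the role of $w$. After squaring and summing over $l$, this leg contributes $\gamma_i$ and each other leg contributes $\beta_i$. There is an additional factor $(Cp)^{2p}\Lambda$, where
$$\Lambda=n^{-1}\sum_l(1+|u_l|)^C .$$
At the root, Cauchy's estimate and $|v_i|^2\le4\beta_i$ give $(Cp)^{2p}$ and a factor $\beta_i$ for each leg.

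Every cell has a leg leading to its parent vertex, and that leg contributes $\beta_i$. Hence (10) applies to every cell. Since $\mathbb E\Lambda^m\le(Cr)^{Cr}$ by Jensen's inequality, we conclude that
$$\eta^{-r}r!\,\mathbb E\|\mathcal A_r\|_F^2\le(C_2L^{C_2}/H)^r\qquad(1\le r\le L),$$
where $C_2$ does not depend on $H$ or $t$. For large $C_1$, the sum in (12) is at most $1/(2L)$.

**Step 5: the remaining blocks.** For $2^j>t$, fix any $V_j$ with $V_j^TV_j=E_j$. Let $z^-$ denote the coordinates considered so far; there are at least $t/2\ge n$ of them. Let $z^+$ denote any further coordinates among the first $d$. Replace $z^+$ by $\epsilon z^++\Gamma z^-$, where $\Gamma$ is an independent standard Gaussian matrix, common to all curves. For $\epsilon>0$ this triangular map preserves the profile.

At $\epsilon=0$, conditioning on $\Gamma$ leaves a polynomial of degree at most $L$ in the $z^-_l$, so the preceding bound applies. At $\epsilon=0$ the data also have a density, because $z_1^-,\dots,z_n^-$ are almost surely linearly independent. The Gram matrix of the monomials is therefore invertible, and the smallest polynomial error is continuous at $\epsilon=0$. Choose $\epsilon>0$ so that it changes by at most $1/(2L)$.

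Finally, multiply coordinate $i$ by $2^{-i}$ and use it as the coefficient of $\phi_i$. For each value of $(\sigma,\Gamma)$, this defines a mixture of Gaussian processes with common covariance and profile $(E_j)$. ∎

For polylogarithmic $L$ and $t=n/\mathrm{polylog}\,n$, the arguments of $Q$ in Theorems 1 and 2 differ by a polylogarithmic factor.

## 4 Sample sizes in some examples

### 4.1 A bound valid for every mixture

Summing the bound of Lemma 3 in (5) gives the following.

**Corollary 1.** *For $1\le D\le t$,*
$$Q(t)\succeq\sum_{2^j\le D}E_j-C(D^k/t)^{1/(2k)}I .$$

By Theorem 1, $D^k\,\mathrm{polylog}\,D$ curves always suffice to retain, up to $o(1)$, the separation present at resolution $D$. For a fixed mixture, the choice $t=\sqrt n$ gives $\mathcal I(\hat{\mathcal U})\to\sum_jE_j$ in probability. This includes the cases in which the Fisher function has infinite norm or the groups are mutually singular.

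### 4.2 Separation growing as a power of the resolution

Consider profiles indexed by a power of two $D\to\infty$, with fixed weights, that satisfy C1 with a fixed $\eta$. We say that they have **exponent** $\nu$ if, for every small $\epsilon>0$,
$$Q(D^{\nu-\epsilon})\to0\qquad\text{and}\qquad Q(D^{\nu+\epsilon})-\sum_jE_j\to0 .$$
With $n\ge D^{\nu+\epsilon}$ curves and $t=D^{\nu+\epsilon/2}$, the procedure then retains asymptotically all the separation. With $n\le D^{\nu-\epsilon}$ curves, no polynomial of degree $D^{c\epsilon}$ predicts $T$ asymptotically better than a constant, in the worst case over mixtures with the profile. Constants below may depend on the family.

**Corollary 2.** *Let $\gamma>0$. Suppose that $E_j\asymp(2^j/D)^\gamma P$ in the semidefinite order for $2^j\le D$, and that $E_j=0$ otherwise. Assume one of the following:*

*(a) $P=uu^T$ for a fixed unit vector $u$, and $p\ge3$ is the first order at which $u^TY$ has a nonzero cumulant;*

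*(b) $P=I$, $k\ge3$ and $p=3$.*

*Then the exponent is $\nu=\min\{p/2,\ \max(1,p\gamma)\}$.*

**Proof.** In both cases $P\Omega(sP)P\asymp s^{p-1}P$ for bounded $s$. In (a) this is immediate. In (b) we need $w\mapsto\kappa_3(w,\cdot,\cdot)$ to be injective. If this tensor vanishes, then $(w^TY)(v^TY)$ is constant for every $v$. Since $k\ge3$, we can choose $v^TY$ nonzero in any given group and zero in another. This forces $w=0$.

Put $e_j=(2^j/D)^\gamma$ and $b=\sum_{2^j\le D}2^{-j/2}e_j=D^{-\min(\gamma,1/2)+o(1)}$.

First let $t=D^{\nu-\epsilon}$. If $\gamma\le1/p$, then $Q(t)\preceq\sum_{2^j\le t}E_j\to0$. Otherwise $tb^p\to0$, and
$$\Phi_t(B+bP)\preceq Ctb^{p-1}\sum_j2^{-j}e_j^2\,P\preceq Ctb^{p+1}P\preceq bP .$$
Hence $Q(t)\preceq bP\to0$.

Now let $t=D^{\nu+\epsilon}$, and let $s$ be the smallest eigenvalue of $B+Q(t)$ on the range of $P$. Then $s\ge cb$. By (4), for every $2^j\le D$,
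$$s\ge ce_j\min\{1,\ t2^{-j}e_js^{p-1}\}.\tag{13}$$
We claim that $s$ is bounded away from zero.

If $\gamma\ge1/2$, take $2^j=D$ in (13). This gives $s\ge c\min(1,D^\epsilon s)$, which proves the claim.

If $\gamma<1/2$, suppose that $s\to0$ along a subsequence. Fix a large $\rho$, and take the first $j$ with $e_j\ge\rho s$. Since $s\ge ce_0$, we have $e_j\le C_\rho s$. Moreover, $t2^{-j}e_j^p\ge D^\epsilon$. So (13) eventually gives $s\ge c\rho s$, a contradiction.

With $s\ge c$, (2) gives $\sum_jE_j-Q(t)\preceq C\sum_{2^j\le D}(2^j/t)P\to0$. ∎

The exponents are collected below.

| Groups | Exponent |
|---|---|
| Two, with equal weights | $\min\{2,\max(1,4\gamma)\}$ |
| Two, with unequal weights | $\min\{3/2,\max(1,3\gamma)\}$ |
| $k\ge3$, any weights, all contrasts of comparable strength | $\min\{3/2,\max(1,3\gamma)\}$ |
| $k$ collinear means, with Gauss–Hermite nodes and weights | $\min\{k,\max(1,2k\gamma)\}$ |

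The last line uses the construction of [9]. It shows that the power $D^k$ in Corollary 1 cannot be lowered.

### 4.3 A faint third group

The next example shows one contrast helping another at a different resolution.

**Corollary 3.** *Take three groups of equal weight. Let $w$ be the unit contrast between groups 1 and 2, and let $u$ be the unit contrast between group 3 and the others. For $\beta>0$, let $E_0=\frac14D^{-\beta}uu^T$, let $E_j=\frac12ww^T$ at $2^j=D$, and let all other $E_j$ vanish. Then the exponent is $\min(1+\beta,2)$.*

**Proof.** Each term of (4) is a multiple of the corresponding $E_j$. So $A=B+Q(t)$ has the form $s'uu^T+s\,ww^T$, with $s'\asymp D^{-\beta}$. By symmetry, cumulants containing $w$ an odd number of times vanish. Also $\kappa_3(w,w,u)^2=1/2$ and $\kappa_4(w,w,w,w)=-3/2$. Hence
$$w^T\Omega(A)w\asymp s(D^{-\beta}+s^2).$$
Put $\nu=\min(1+\beta,2)$. For $t=D^{\nu-\epsilon}$, the matrix $Q=E_0+D^{-1/2}ww^T$ eventually satisfies $\Phi_t(B+Q)\preceq Q$, so $Q(t)\to0$.

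For $t=D^{\nu+\epsilon}$ we have $s\ge D^{-1/2}/2$, and (4) gives $s\ge c\min(1,D^\epsilon s)$. Thus $s\ge c$. It follows that $(t/D)\,w^T\Omega(A)w\to\infty$, and so $w^TQ(t)w\to1/2$. ∎

Groups 1 and 2 alone have exponent 2, by the same computation without the term $D^{-\beta}$. For $\beta<1$, the third group lowers the sample size by a power of $D$, although its own separation tends to zero.

## 5 Conclusions

For a fixed number of Gaussian processes with common covariance, the matrix $Q(t)$ describes how much separation can be recovered without labels. The iterated cumulant operator attains it, up to logarithmic factors in the sample size, without knowing the profile. When the separation is bounded, low-degree polynomials do no better in the worst case over mixtures with that profile.

This addresses the conflict observed in [22]. The basis can be almost as large as the sample, provided that the weight $R$ is learned, so that structure found at one resolution guides the search at the others.

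The results have some limits. Theorem 2 concerns polynomials, and it is evidence, not proof, about all efficient algorithms. Lattice methods are known to beat such bounds in essentially noiseless problems [28], which C1 excludes. We have not shown that our procedure is itself a low-degree polynomial. The constants and logarithmic powers have not been optimized, the coefficients are assumed to be observed exactly, and we report no simulations.
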